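# THE EXACT COST OF DISCONTINUITIES IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider densities on a compact interval that are bounded by $A$, where $A$ exceeds the height of the uniform density. Each is the sum of a function from a Besov ball and a piecewise polynomial of bounded degree with $\tau$ knots. The knots are unknown and may be arbitrarily close together. Hall, Kerkyacharian and Picard showed that block thresholding retains the convergence rate of the Besov ball when $\tau$ grows like a small power of the sample size $n$. For every sequence $2\le\tau=o(n)$ we show that the minimax mean integrated squared error is asymptotic to an explicit Pinsker-type term plus $A\tau n^{-1}\log(n/\tau)$. One block thresholded estimator attains this value without knowing $\tau$, $A$, the support, the radius of the ball or the smoothness, provided the smoothness and the degree are less than the order of the wavelet. The cost of the knots is also exactly additive under $L_p$ loss, for $2<p<\infty$, $\tau\to\infty$ and $\tau=o(n)$, and its constant is then given by Poisson large deviations. For $1\le p<2$ we find the order of the risk.

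*AMS subject classifications.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Adaptivity, block thresholding, density estimation, discontinuity, exact constant, minimax.

## 1. Introduction.

Block threshold rules are remarkably insensitive to jumps. Hall, Kerkyacharian and Picard (1998), henceforth HKP, studied bounded densities $f=f_1+f_2$, where $f_1$ lies in a ball of $B_{s,2,\infty}$ and $f_2$ is a piecewise polynomial with $\tau$ knots. For a kernel of order $N$ and $\frac12<s<N$, they obtained mean integrated squared error $O(n^{-2s/(2s+1)})$ whenever $\tau\le n^{1/(2N+1)+o(1)}$. Their theorem leaves open how many knots can be tolerated, and how much each one costs.

We answer both questions. Suppose the densities are supported in $[-L,L]$ and bounded by $A>1/(2L)$, that the ball has radius $M$, and that $s$ and the degree are less than $N$. For all $2\le\tau=o(n)$, the minimax risk is asymptotic to
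$$
\sum_{i\ge0}\big(n2^{-i}+M^{-2}2^{2is}\big)^{-1}+\frac{A\tau}{n}\log\frac n\tau ,\tag{1.1}
$$
and a single estimator attains it. Thus the rate of HKP persists if and only if $\tau=O(n^{1/(2s+1)}/\log n)$. For $p$th power $L_p$ loss, with $2\le p<\infty$ and $\tau\to\infty$, we show that the knots add asymptotically $\frac12c_pA^{p-1}\tau n^{-1}\log(n/\tau)$ to the minimax risk, where
$$
c_p=\sup_{0<x<1}\frac{(1-x)^p}{1-x+x\log x}.\tag{1.2}
$$

Block rules were refined by Cai (1999) and, for densities, by Chicken and Cai (2005). Rates over wide scales of smoothness classes are given by Goldenshluger and Lepski (2014) and Sart (2021). Model selection among irregular partitions handles $\tau$ knots at a cost of order $\tau n^{-1}\log(n/\tau)$ [Barron, Birgé and Massart (1999)]. In $L_1$ the cost is of order $(\tau/n)^{1/2}$ [Acharya, Diakonikolas, Li and Schmidt (2017)]. These results concern orders of magnitude.

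Exact constants for smooth classes go back to Pinsker (1980) and Efroimovich and Pinsker (1982). See Donoho and Johnstone (1998) for Besov bodies, and Rigollet and Tsybakov (2007) and Efromovich (2008) for sharp adaptive density estimation. The closest precursor of (1.1) known to us is Oudshoorn (1998), who showed that finitely many jumps do not alter Pinsker's constant in Gaussian white noise. Our contribution is the exact risk when the knots are numerous enough to matter.

Two ideas lead to (1.1). First, a single knot is much cheaper to fit than two, as Gao, Han and Zhang (2020) and Shen, Han and Han (2022) showed in regression. We therefore encode only every second knot and let a pilot sample find the others. The progressive mixture of Yang and Barron (1999) and Catoni (2004) converts the resulting code length into risk with the right constant. Second, a block threshold joins this local estimator to a linear one in such a way that their risks add. For $p>2$ we threshold a Poisson deviance, in the spirit of the likelihood ratio scans of Rivera and Walther (2013). The lower bound combines Pinsker's method with a sparse prior like those of Donoho, Johnstone, Hoch and Stern (1992).

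Section 2 constructs the adaptive estimator, and Section 3 defines the function classes. The results are stated and discussed in Section 4 and proved in Section 5.

## 2. Adaptation to discontinuities using blocks.

**2.1. Summary.** Section 2.2 defines a linear wavelet estimator and Section 2.3 a local estimator on each block. Section 2.4 combines them and selects the tuning parameters. The nonadaptive rules used for $p\ne2$ are given in Sections 5.6 and 5.7.

**2.2. The linear part.** Fix an integer $N\ge1$. Throughout, "polynomial" means one of degree less than $N$. Let $\phi,\psi$ be orthonormal father and mother wavelets of class $C^N$, supported in $[0,T]$ for an integer $T$, with $\psi$ orthogonal to polynomials. Put $\phi_j=\phi(\cdot-j)$ and $\psi_{ij}=2^{i/2}\psi(2^i\cdot-j)$, and let $\alpha_j,\beta_{ij}$ be the corresponding coefficients. To *clip* $g$ to $[x,y]$ is to replace it by $(g\vee x)\wedge y$.

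We observe $n$ independent variables with density $f$, and reserve $\lceil n/\log n\rceil$ of them for a final selection. Put $R=\lceil\log_2n\rceil$. A *tuning* consists of:

- an integer $4\le Q\le4+\log\log n$ and a number $A'\in\{1/Q,2/Q,\dots,Q\}$;
- integers $i_0,J\in[0,R]$ with $2^J\ge2Q$;
- weights $w_i\in\{0,1/n,\dots,1\}$, equal to $1$ for $i<i_0$ and to $0$ for $i\ge i_0+2Q$.

Given a tuning, put $\varepsilon=1/Q$. Split the unreserved data into a *pilot* sample and a *check* sample, each of size $\lfloor\varepsilon n\rfloor$, and a *main* sample of size $m$. For large $n$ we have $m\ge(1-3\varepsilon)n$. With empirical coefficients from the main sample, let $\bar f$ be
$$
\sum_j\hat\alpha_j\phi_j+\sum_{i\ge0}w_i\sum_j\hat\beta_{ij}\psi_{ij},\qquad\text{clipped to }[0,A'].
$$

**2.3. The local estimators.** The *blocks* are the dyadic intervals of length $2^{-J}$ in $[-Q,Q)$. The *grid* $2^{-R}\mathbb Z$ divides each block $I$ into $G=2^{R-J}$ cells.

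A set $S$ of interior grid points of $I$ cuts $I$ into intervals. On each of them, minimize $\int g^2-2\mathbb Pg$ over piecewise polynomials $g$ having at most one interior knot, placed on the grid. Here $\mathbb P$ is the empirical measure of the pilot sample. Let $g_S$ be the resulting function on $I$, clipped to $[0,A']$.

Independently replace each member of the main sample, with probability $\varepsilon$, by a uniform variable on $[-Q,Q]$. Record the symbol $*$ if the result is outside $I$. This gives variables $Y_1,\dots,Y_m$ with density $q_f$ on $I\cup\{*\}$, where
$$
q_g=(1-\varepsilon)g+\varepsilon/(2Q)\ \text{ on }I,\qquad q_g(*)=1-\int_Iq_g .
$$
Define probability weights $\pi_l$ and the local estimator $g_I$ by
$$
\pi_l(S)\propto G^{-|S|}\prod_{k\le l}q_{g_S}(Y_k),\qquad g_I=\frac1{m+1}\sum_{l=0}^m\sum_S\pi_l(S)\,g_S .
$$

**2.4. Block thresholding.** Put $\lambda=(1+\log G)^{1/2}$ and $D_I^2=\int_I(g_I-\bar f)^2$. If $D_I^2\le\lambda/n$, use $\bar f$ on $I$. Otherwise put $e_I=(g_I-\bar f)1_I/D_I$, and let $\hat\theta_I$ be the check-sample mean of $e_I$ minus $\int\bar fe_I$. On $I$ we then use
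$$
\bar f+\hat\theta_I\,e_I\,1\{\hat\theta_I^2>\lambda/n\}.\tag{2.1}
$$
Clip the result to $[0,A']$ and set it to zero outside $[-Q,Q)$.

Each tuning thus gives a candidate $g$. Let $\hat f$ be the candidate minimizing $\int g^2-2\mathbb Pg$, where $\mathbb P$ now refers to the reserved sample. It depends only on the data, the wavelets and $N$, apart from auxiliary randomization. By Jensen's inequality, here and below, randomization may be averaged out without increasing the risk.

## 3. Spaces of functions with many discontinuities.

**3.1. Summary.** We use the classes of HKP. Throughout,
$$
0<s<N,\qquad M,L>0,\qquad A>1/(2L).\tag{3.1}
$$
The last condition only excludes classes that contain at most one density.

**3.2. Besov balls.** Let $F_{s,p,\infty}(M,L)$ consist of the functions supported in $[-L,L]$ with
$$
\|\alpha_\cdot\|_p+\sup_{i\ge0}2^{i(s+1/2-1/p)}\|\beta_{i\cdot}\|_p\le M .
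$$
Write $\rho_i=M2^{-i(s+1/2-1/p)}$, and let $\Pi_J$ delete the levels $i\ge J$ from a wavelet expansion. Let $p\ge1$, let $g$ be in the ball, and partition the line into intervals $I$ of length $h\le1$. Then
$$
\|g-\Pi_Jg\|_p\le C2^{-Js},\qquad\sum_I\ \inf_{q\text{ polynomial}}\int_I|g-q|^p\le Ch^{sp}.\tag{3.2}
$$
Indeed, level $i$ has norm $O(2^{-is})$, and by Taylor's theorem its approximation error is $O\{2^{-is}(1\wedge2^ih)^N\}$.

**3.3. Discontinuities.** A *knot* of a piecewise polynomial on $\mathbb R$ is a point where the polynomial changes. Let $V_p(\tau)$ be the set of probability densities $f\le A$ of the form $f_1+f_2$, where $f_1\in F_{s,p,\infty}(M,L)$ and $f_2$ is a piecewise polynomial supported in $[-L,L]$ with at most $\tau$ knots. Put
$$
\mathcal R_{n,p}(\tau)=\inf_{\tilde f}\sup_{f\in V_p(\tau)}E\|\tilde f-f\|_p^p .
$$

**3.4. Perturbations.** Fix $s_1>s$ and $M_1>0$. Define $\tilde V(\tau)$ as $V_2(\tau)$, but allow a third summand from $F_{s_1,1/(s+1/2),\infty}(M_1,L)$.

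Choose $s<\sigma<s_1\wedge N$ and $1/r=\sigma+\frac12$. By Hölder's inequality on each level, the third summands form a bounded set in $B_{\sigma,r,r}$. Petrushev's theorem states that members of such a set are within $O(k^{-\sigma})$, in $L_2[-L,L]$, of piecewise polynomials with $k$ knots [DeVore and Lorentz (1993), Chapter 12]. Take $k=\lceil n^{1/(2s+1)}/\log^2n\rceil$. Then every $f\in\tilde V(\tau)$ may be written as
$$
f=f_1+f_2+f_3,\qquad\|f_3\|_2=o(n^{-s/(2s+1)})\ \text{ uniformly},\tag{3.3}
$$
where $f_1\in F_{s,2,\infty}(M,L)$ and $f_2$ has at most $\tau+k$ knots.

## 4. Exact risks uniformly in function classes.

**4.1. Main results.** Put
$$
S_n=\sum_{i\ge0}\big(n2^{-i}+M^{-2}2^{2is}\big)^{-1}\asymp n^{-2s/(2s+1)} .
$$

**THEOREM 4.1.** *Assume (3.1) and $2\le\tau_n=o(n)$. Then the estimator $\hat f$ of Section 2 satisfies*
$$
\sup_{f\in V_2(\tau_n)}E\int(\hat f-f)^2\ \sim\ \mathcal R_{n,2}(\tau_n)\ \sim\ S_n+\frac{A\tau_n}{n}\log\frac n{\tau_n}.
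$$
*The same is true of its maximal risk, and of the minimax risk, over $\tilde V(\tau_n)$.*

**THEOREM 4.2.** *Assume (3.1), $1\le p<\infty$ and $4\le\tau_n=o(n)$.*

(a) *If $p\ge2$ and $\tau_n\to\infty$, then, with $c_p$ as in (1.2),*
$$
\mathcal R_{n,p}(\tau_n)\ \sim\ \mathcal R_{n,p}(2)+\frac{c_pA^{p-1}}2\,\frac{\tau_n}n\log\frac n{\tau_n}.
$$

(b) *Whether or not $\tau_n\to\infty$,*
$$
\mathcal R_{n,p}(\tau_n)\ \asymp\ n^{-ps/(2s+1)}+\begin{cases}(\tau_n/n)^{p/2},&p<2,\\ (\tau_n/n)\log(n/\tau_n),&p\ge2.\end{cases}
$$

**4.2. Discussion.**

**REMARK 4.1.** *The critical number of knots.* If $\tau_n=o(n^{1/(2s+1)}/\log n)$, the quadratic risk is asymptotic to $S_n$. If $\tau_n\sim c\,n^{1/(2s+1)}/\log n$, the knots add $2scA(2s+1)^{-1}n^{-2s/(2s+1)}$. If $\tau_n$ is of larger order, no estimator has rate $n^{-2s/(2s+1)}$.

**REMARK 4.2.** *Comparison with HKP.* All sequences allowed in their Theorem 4.1 fall in the first of these cases. Their Theorem 4.2 treats the perturbations of Section 3.4 separately, under the condition $s_1-s>s/(2s+1)$. Here both kinds of irregularity occur together and $s_1>s$ suffices. We also allow $s\le\frac12$, and the threshold does not require knowledge of $A$.

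**REMARK 4.3.** *Other losses.* For $p<2$, the rate $n^{-ps/(2s+1)}$ holds if and only if $\tau_n=O(n^{1/(2s+1)})$. For $p\ge2$, it holds if and only if $\tau_n=O(n^{1-ps/(2s+1)}/\log n)$. In particular, four knots destroy it when $p\ge2+1/s$. The extension to all finite $p$ indicated in Remark 4.7 of HKP, read as asserting this rate, therefore needs a restriction.

**REMARK 4.4.** *The constant $c_p$.* We have $c_2=2$, and $1<c_p<2$ for $p>2$. The least favorable densities have narrow dips, each using two knots, in a plateau of height near $A$. For $p=2$ the dips are shallow. For $p>2$ their depth is a fixed fraction of $A$, and a Gaussian approximation gives the wrong constant.

**REMARK 4.5.** *Limitations.* Adaptivity is proved only for $p=2$. For $p>2$ we give no closed form for $\mathcal R_{n,p}(2)$, and for $p<2$ we obtain only the order. The estimators are designed for asymptotic analysis rather than computation.

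## 5. Proof of the theorems.

**5.1. Summary.** Sections 5.2 and 5.3 give the upper bound for $p=2$, Sections 5.4 and 5.5 the lower bounds, and Sections 5.6 and 5.7 the upper bounds for $p\neq2$. Write $\tau=\tau_n$ and
$$
\Lambda=\log(n/\tau)\to\infty,\qquad r_n=n^{-ps/(2s+1)}+\tau\Lambda/n,\qquad\Delta_n=\tfrac12c_pA^{p-1}\tau\Lambda/n\quad(p\ge2).
$$
Let $i_s$ and $i_*$ be the least integers with $2^{i_s}\ge n^{1/(2s+1)}$ and $2^{i_*}\ge n^{1/(2s+1)}\vee\tau$. We write $\|\cdot\|_I$ for the norm of $L_p(I)$. Constants $C$ depend on auxiliary parameters only when subscripted. Terms $o(\cdot)$ are uniform in $f$, with auxiliary parameters fixed.

Put $\kappa(x,y)=x\log(x/y)-x+y$. For $x\ge0$, $0<y\le A$ and $p\ge2$,
$$
|x\wedge A-y|^p\le c_pA^{p-1}\kappa(x,y),\qquad\kappa(x,y)\le(x-y)^2/y.\tag{5.1}
$$
The second inequality follows from $\log t\le t-1$. For the first, use $\kappa(x,y)=\int_y^x(x-t)t^{-1}dt$. This shows that $\kappa(x\wedge A,y)\le\kappa(x,y)$, and that $\kappa(x,y)\ge\kappa(y,x)$ if $x>y$. So we may assume $x<y$, and homogeneity reduces the claim to (1.2). The same formula gives $c_2=2$.

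Let $E_h$ average over the intervals of a partition into intervals of length $h\le1$. For $f\in V_p(\tau)$ with $p\ge2$ (and $f_3=0$), or for a density $f\le A$ of the form (3.3) with $\tau$ knots,
$$
\|f-E_hf\|_1\le C\{h^{(s\wedge1)/2}+(\tau h)^{1/2}+\|f_3\|_2\}.\tag{5.2}
$$
The term $f_1$ is treated as in (3.2). A polynomial piece $q1_V$ of $f_2$ contributes at most $C(|V|\wedge h)\sup_V|q|\le Ch^{1/2}\|q1_V\|_2$. Sum these bounds by the Cauchy–Schwarz inequality, using $\|f_2\|_2\le C$.

**5.2. Risk of the local estimators.** Here $p=2$, $Q\ge L$ and $A'\ge A$.

**LEMMA 5.1.** *Let $U\subseteq I$ be an interval with endpoints on the grid, and let $\hat g$ be the one-knot fit on $U$ from Section 2.3. For any fixed $g$ in the class over which $\hat g$ is fitted,*
$$
E\|\hat g-f\|_U^2\le C\|g-f\|_U^2+C_Q\lambda/n .
$$

**PROOF.** Let $\nu$ be the centered empirical measure of the pilot sample. By the definition of $\hat g$,
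$$
\|\hat g-f\|_U^2\le\|g-f\|_U^2+2\nu(\hat g-g).\tag{5.3}
$$
Call the two ends of $U$ and the knot of $g$ *anchors*. The function $\hat g-g$ consists of at most three polynomial pieces, each on a grid interval with an anchor as an endpoint. Let $Z$ be the supremum of $|\nu(q1_V)|$ over such intervals $V$ and polynomials with $\|q\|_V\le1$. Then $\nu(\hat g-g)\le\sqrt3Z\|\hat g-g\|_U$, so (5.3) gives $\|\hat g-f\|_U^2\le C(\|g-f\|_U^2+Z^2)$.

If $V=[c,c+v]$, the supremum and variation of $q$ on $V$ are $O(v^{-1/2})$. Integration by parts gives
$$
|\nu(q1_V)|\le Cv^{-1/2}\sup_{y\le v}|\nu[c,c+y]| .
$$
After symmetrization, and conditionally on the data, the last supremum is $\lfloor\varepsilon n\rfloor^{-1}$ times the maximum modulus of a simple random walk with one step for each observation in $V$. By Doob's inequality its fourth moment is at most $C_Q(v/n)^2$ for $v\ge2^{-R}$. Intervals to the left of an anchor are treated alike. Summing over the $O(1+\log G)$ dyadic values of $v$ gives $EZ^4\le C_Q\lambda^2/n^2$, which proves the lemma. $\square$

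**PROPOSITION 5.1.** *Let $f\le A$ have the form (3.3). Let $k_I$ be the number of knots inside $I$, and $b_I$ the $L_2(I)$ distance from $f_1+f_3$ to the polynomials. Then*
$$
E\|g_I-f\|_I^2\le\frac{A'k_I\log G}{(1-\varepsilon)^2m}+C_Q\{(k_I+1)\lambda/n+b_I^2\}.
$$

**PROOF.** Let $q$ be the projection of $f$ on the piecewise polynomials on $I$ with these knots. Then $\|f-q\|_I\le b_I$ and $|q|\le C$. Round the knots down to the grid. Extend each piece that contains a full cell to its new interval, and replace the other pieces by zero. The result $q'$ is bounded by $C$ and differs from $q$ on at most $Ck_I$ cells. Hence $\|f-q'\|_I^2\le2b_I^2+Ck_I/n$.

Let $S$ consist of the second, fourth, ... rounded knots, omitting endpoints of $I$. Then $|S|\le k_I/2$, and $q'$ has at most one knot inside each interval determined by $S$. By Lemma 5.1,
$$
E\|g_S-f\|_I^2\le C_Q\{b_I^2+(k_I+1)\lambda/n\}.\tag{5.4}
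$$

Now condition on the pilot sample, and let $\mathcal K$ denote Kullback–Leibler divergence. Since $g\mapsto q_g$ is affine, $q_{g_I}$ is the average of the $m+1$ Bayes predictive densities. Convexity and the chain rule give the progressive mixture bound
$$
E\mathcal K(q_f,q_{g_I})\le\frac{\mathcal K\big(q_f^{\otimes(m+1)},\sum_{S'}\pi_0(S')q_{g_{S'}}^{\otimes(m+1)}\big)}{m+1}\le\mathcal K(q_f,q_{g_S})+\frac{|S|\log G+1}{m+1},
$$
where we used $\sum_{S'}G^{-|S'|}\le e$.

For $0\le g\le A'$ we have $\varepsilon/(2Q)\le q_g\le A'$ on $I$, and $q_g(*)\ge\frac12$. So (5.1), with $A'$ in place of $A$, yields
$$
(1-\varepsilon)^2(2A')^{-1}\|f-g\|_I^2\le\mathcal K(q_f,q_g)\le C_Q\|f-g\|_I^2 .
$$
Combine these bounds with (5.4). $\square$

**5.3. Upper bound in Theorem 4.1.** Adding the $k$ knots of Section 3.4 changes (1.1) by $o(r_n)$. It therefore suffices to treat densities $f\le A$ of the form (3.3) with $\tau$ knots.

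Fix integers $Q\ge\max(4,A,L)$ and $K\ge1$. Consider a tuning with $A\le A'\le A+\varepsilon$, $i_0=i_*-Q$ and $J=i_*+K$, and with $w_i$ within $1/n$ of $\rho_i^2/(\rho_i^2+2^i/n)$ for $i_0\le i<i_0+2Q$. Such a tuning exists for large $n$. Moreover $G\to\infty$ and $\log G\le\Lambda$. Call a block *near* if it is within $T2^{-i_0}$ of a knot, and *far* otherwise. There are at most $C_{Q,K}\tau$ near blocks.

*The linear part.* A wavelet coefficient of $f_2$ vanishes unless the supporting interval of the wavelet contains a knot. So $f_2$ causes no bias on far blocks. The function $\Psi=\sum_j\psi(\cdot-j)^2$ is bounded and has period 1 and mean 1. Hence
$$
\sum_j\operatorname{var}\hat\beta_{ij}\le\frac{2^i}m\int f(x)\Psi(2^ix)\,dx\le\frac{2^i}m\big(1+C\|f-E_{2^{-i}}f\|_1\big).
$$
For $|i-i_*|\le Q$ this is $2^i/m+o(r_n)$, by (5.2) and $(\tau2^i)^{1/2}\le\Lambda^{-1/2}(2^i+\tau\Lambda)$. At these levels,
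$$
w_i^22^i/n+(1-w_i)^2\rho_i^2=(n2^{-i}+\rho_i^{-2})^{-1}+o(r_n).
$$
The lower levels contribute only variance and the higher levels only bias. Since clipping reduces the error,
$$
\sum_{I\text{ far}}E\|\bar f-f\|_I^2\le(1+C\varepsilon)S_n+C(2^{-Q}+2^{-2sQ})r_n+o(r_n).\tag{5.5}
$$

*The threshold.* Let $g$ be the candidate before its final clipping. Condition on everything but the check sample, and suppose that $D_I^2>\lambda/n$. Put $\theta=\int(f-\bar f)e_I$ and $\xi=\hat\theta_I-\theta$. As $\|e_I\|_2=1$ and $\|e_I\|_\infty\le A'n^{1/2}$, we have $E\xi^4\le C_Qn^{-2}$. By (2.1),
$$
\|g-f\|_I^2=\|f-\bar f-\theta e_I\|_I^2+\big(\hat\theta_I1\{\hat\theta_I^2>\lambda/n\}-\theta\big)^2 .
$$
The first term equals $\|f-\bar f\|_I^2-\theta^2$. It is also at most $\|f-g_I\|_I^2$, because $g_I=\bar f+D_Ie_I$ on $I$. The second term is at most $2\xi^2+2\lambda/n$, and also at most $\theta^2+\xi^21\{\xi^2>\lambda/(4n)\}$. Therefore
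$$
E\|g-f\|_I^2\le E\|\bar f-f\|_I^2+C_Q/(n\lambda),\tag{5.6}
$$
$$
E\|g-f\|_I^2\le(1+\varepsilon)E\|g_I-f\|_I^2+C_Q\lambda/n.\tag{5.7}
$$
The event $D_I^2\le\lambda/n$ is covered by both bounds, the second by the triangle inequality.

Use (5.6) on far blocks. The remainders total at most $C_{Q,K}2^{i_*}/(n\lambda)=o(r_n)$. Use (5.7) and Proposition 5.1 on near blocks, noting that $\sum k_I\le\tau$, that $\lambda=o(\Lambda)$, and that $\sum b_I^2\le C2^{-2sK}r_n+o(r_n)$ by (3.2). With (5.5), this gives
$$
E\|g-f\|_2^2\le S_n+A\tau\Lambda/n+\{C(\varepsilon+2^{-2sQ})+C_Q2^{-2sK}+o(1)\}r_n.\tag{5.8}
$$

*The selection.* Condition on the $H$ candidates, and let $g^*$ be the one closest to $f$. They are bounded by $Q_n=4+\log\log n$, and $\log H=O(Q_n\log n)$. Let $\nu$ be the centered empirical measure of the $n_0$ reserved observations. By Bernstein's inequality, with probability at least $1-e^{-y}$ all candidates satisfy
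$$
\nu(g-g^*)\le\|g-g^*\|_2(2Ax/n_0)^{1/2}+Q_nx/n_0,\qquad x=y+\log H .
$$
Insert this in the analogue of (5.3) and integrate over $y$. For every fixed $\eta>0$ we obtain
$$
E\|\hat f-f\|_2^2\le(1+\eta)E\|g^*-f\|_2^2+O(n^{-1}\log^3n).
$$
The last term is $o(S_n)$. Now apply (5.8), and let $n\to\infty$, $K\to\infty$, $Q\to\infty$ and $\eta\to0$, in that order.

**5.4. An auxiliary Gaussian problem.** Let $p\ge2$. It suffices to prove the remaining exact asymptotics along subsequences on which $n2^{-(2s+1)i_s}$ converges, and we fix one. We follow the minimax Bayes method of Pinsker (1980) and Donoho and Johnstone (1998).

Fix integers $Q\ge1$ and $b>T$, and now put $i_0=i_s-Q$. Define
$$
\Gamma=\{(i,j):0\le i<2Q,\ 0\le j\le b2^i-T\},\qquad\Psi_\theta=\sum_\Gamma\theta_{ij}\psi_{ij}\in L_p[0,b],
$$
$$
W_n=A^{p/2-1}2^{i_0}/b,\qquad\gamma_i=\lim n^{p/2}\rho_{i_0+i}^p/W_n\in(0,\infty).
$$
Call a prior $\pi$ on $\mathbb R^\Gamma$ *feasible* if $E_\pi\sum_j|\theta_{ij}|^p\le\gamma_i$ for each $i$. Let $B(\pi)$ be the Bayes risk for estimating $\Psi_\theta$, with loss $\|\cdot\|_p^p$, from $Y=\theta+Z$, where $Z$ is standard normal. Let $B^*\in(0,\infty)$ be its supremum over feasible priors, and put
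$$
U_n=W_n2^{-i_0}(2^{i_0}/n)^{p/2}B^* .
$$

**LEMMA 5.2.** *Let $\eta>0$.*

(i) *Some feasible prior with compact support has $B(\pi)\ge(1-\eta)B^*$.*

(ii) *There is a continuous, compactly supported $g:\mathbb R^\Gamma\to L_p[0,b]$ such that the rule $\Psi_Y+g(Y)$ has integrated risk at most $(1+\eta)B^*$ under every feasible prior.*

**PROOF.** (i) Given a feasible $\pi$, obtain $\pi'$ by moving the mass outside a large ball to the origin. Take any rule $\Psi_Y+g(Y)$ and replace $g$ by zero where $\|g\|_p>t$. This cannot increase the loss when $\|\Psi_Z\|_p\le t/2$, so the risk rises by at most $E[\|\Psi_Z\|_p^p;\|\Psi_Z\|_p>t/2]$. The new risk function is bounded by $E(\|\Psi_Z\|_p+t)^p$. Taking first $t$ and then the ball large shows that $B(\pi)$ exceeds $B(\pi')$ by as little as we please.

(ii) Rules of the stated form have bounded continuous risk functions. Their integrated risk is convex in $g$, and affine and weakly continuous in $\pi$. The feasible priors form a weakly compact convex set. Under these conditions the infimum over $g$ and the supremum over $\pi$ may be interchanged [Fan (1953)]. For fixed $\pi$ the infimum is $B(\pi)$, because continuous compactly supported maps are dense among the maps that are $p$-integrable under the law of $Y$. $\square$

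The *segments* are the intervals $2^{-i_0}[kb,(k+1)b)$, $k\in\mathbb Z$. Rescaling a segment to $[0,b)$ identifies $\Gamma$ with a set of wavelets supported in that segment, at levels $i_0\le i<i_0+2Q$. We call these its *interior* wavelets.

**5.5. Lower bounds.**

**PROPOSITION 5.2.** *Let $p\ge2$, $2\le\tau=o(n)$ and $k=\lfloor\tau/2\rfloor-1$. Then*
$$
\mathcal R_{n,p}(\tau)\ge(1-o(1))\{U_n+c_pA^{p-1}k\Lambda/n\}.
$$

**PROOF.** Fix $1/(2L)<a<A$, $0<x<a$ and a small $\varepsilon>0$. Put $\omega=(1-\varepsilon)\Lambda/\{n\kappa(x,a)\}$, so that $k\omega\to0$. Start with a plateau of height $a$ and length $\{1+k\omega(a-x)\}/a$ inside $[-L,L]$.

If $k\ge1$, mark off at one end $k$ groups, each consisting of $\ell=\lfloor\varepsilon/(ak\omega)\rfloor$ slots of length $\omega$. Note that $\log\ell\sim\Lambda$. Independently in each group, lower the height to $x$ on one uniformly chosen slot. This gives a density $f_2$ with at most $2k+2\le\tau$ knots.

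In the rest of the plateau take $\lfloor(1-2\varepsilon)2^{i_0}/(ab)\rfloor$ segments. Give their interior wavelets coefficients $(a/n)^{1/2}\theta$, drawing the vectors $\theta$ independently from the prior $\pi$ of Lemma 5.2(i). This defines $f_1$, with $\int f_1=0$ and $\|f_1\|_\infty\to0$.

At each level used, $E\|\beta_{i\cdot}\|_p^p\le(1-2\varepsilon+o(1))\rho_i^p$. By Hoeffding's inequality, the density $f=f_1+f_2$ belongs to $V_p(\tau)$ except with probability smaller than any power of $1/n$. Estimators may be clipped to $[0,A]$ and restricted to $[-L,L]$, so this event is negligible. We bound the Bayes risk on each segment and each group separately, revealing all the other parameters.

*A segment.* The likelihood ratio against $\theta=0$ is $\prod_l\{1+(an)^{-1/2}\sum\theta_{ij}\psi_{ij}(X_l)\}$, where the $X_l$ are the observations and the sum is over interior wavelets. Since $2^{i_0}/n\to0$, its logarithm is $\theta\cdot Y_n-|\theta|^2/2+o_P(1)$ uniformly on compact sets, with $Y_n$ converging in law to $\theta+Z$ under $\theta$. The posterior therefore differs by $o_P(1)$, in total variation, from the Gaussian posterior at $Y_n$. The minimal Gaussian posterior loss is a bounded continuous function of $Y_n$. So the Bayes risk on the segment is
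$$
2^{-i_0}(a2^{i_0}/n)^{p/2}\{B(\pi)+o(1)\}.
$$
The segments together contribute at least $(1-2\varepsilon)(1-\eta)(a/A)^{p/2-1}(1-o(1))U_n$.

*A group.* Let $P_t$ be the law of the sample when slot $t$ is lowered, and let $\bar P$ be the average of the $P_t$. Let $P_0$ correspond to replacing $f$ on the group by its mean $\bar a=a-(a-x)/\ell$. Under $P_t$, the variable $\log(dP_t/dP_0)$ has variance $O(\Lambda)$ and mean
$$
n\omega\{\kappa(x,\bar a)+(\ell-1)\kappa(a,\bar a)\}=(1-\varepsilon+o(1))\Lambda .
$$
Also $dP_0/d\bar P$ has mean one under $\bar P$. The posterior probability of the true slot thus satisfies
$$
\varpi=\ell^{-1}\frac{dP_t}{dP_0}\frac{dP_0}{d\bar P}\longrightarrow0\quad\text{in probability}.
$$
At a point of a slot with posterior probability $z$, the least posterior loss is
$$
z(a-x)^p\chi(z),\qquad\chi(z)=\big[1+\{z/(1-z)\}^{1/(p-1)}\big]^{1-p}.
$$
Summing over slots, the Bayes risk on the group is $\omega(a-x)^pE\chi(\varpi)\sim\omega(a-x)^p$.

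Add the contributions, optimize over $x/a$, and let $a\to A$ and $\varepsilon,\eta\to0$. $\square$

For $p=2$, let $n_i=b2^i-T+1$, and take independent normal coordinates with variances $\gamma_i/n_i$. This gives $B^*\ge\sum_{i<2Q}(n_i^{-1}+\gamma_i^{-1})^{-1}$, whence
$$
U_n\ge(1-T/b-o(1))\sum_{i_s-Q\le i<i_s+Q}(n2^{-i}+\rho_i^{-2})^{-1}.
$$
Let $b,Q\to\infty$, and note that $\Lambda/n=o(S_n)$. Together with Section 5.3, this proves Theorem 4.1, and hence Theorem 4.2 for $p=2$.

The remaining lower bounds in Theorem 4.2(b) follow by Assouad's method. Add to a uniform density of height $a$ a family of $k$ disjoint mean-zero bumps with independent signs, each having width of order $1/k$ and height $c(k/n)^{1/2}$ for a small $c$. Changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence. Each sign is therefore misjudged with probability bounded below, and the risk is at least a multiple of $(k/n)^{p/2}$. Wavelets of level $i_s$ give $n^{-ps/(2s+1)}$, and $\lfloor(\tau-1)/2\rfloor$ Haar-shaped bumps tiling the plateau give $(\tau/n)^{p/2}$.

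**5.6. Wavelet estimators for $p\ne2$.** Write $|||g|||=(E\|g\|_p^p)^{1/p}$. Fix $Q,K\ge1$, and choose $J$ so that $h=2^{-J}$ satisfies $K\Lambda\le nh<2K\Lambda$. For large $n$ we have $Q<J-i_*\le2\Lambda$.

Let $\check f$ be the empirical wavelet expansion, from the whole sample, over levels $i<J$. At levels $i\ge i_*+Q$ apply hard thresholds $t_i=C_0\{(i-i_*)/n\}^{1/2}$, of the type introduced by Delyon and Juditsky (1996). Put
$$
D=\sum_{i_*-Q\le i<i_*+Q}\ \sum_j(\hat\beta_{ij}-\beta_{ij})\psi_{ij}.
$$

**LEMMA 5.3.** *For a sufficiently large $C_0$ we have $|||D|||\le C(2^{i_*+Q}/n)^{1/2}$ and*
$$
|||\check f-\Pi_Jf-D|||\le C(2^{-Q/2}+2^{-Qs})(2^{i_*}/n)^{1/2}+C\begin{cases}(2^{i_*}/n)^{1/2},&p<2,\\K^{1/p-1/2}(\tau\Lambda/n)^{1/p},&p>2.\end{cases}
$$

**PROOF.** We use $\|\sum_jc_j\psi_{ij}\|_p\le C2^{i(1/2-1/p)}\|c\|_p$, and the fact that only $O(2^i)$ indices matter at level $i$. For $\xi=\hat\beta_{ij}-\beta_{ij}$, Rosenthal's inequality gives $E|\xi|^{2p}\le Cn^{-p}$. So an unthresholded level contributes $C(2^i/n)^{1/2}$.

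The error in a thresholded coefficient is at most $\frac32(|\beta_{ij}|\wedge t_i)+3|\xi|1\{|\xi|>t_i/2\}$. Since $2^{i/2}t_i\le2C_0$, Bernstein's inequality gives $P(|\xi|>t_i/2)\le2\cdot4^{-p(i-i_*)}$ if $C_0$ is large. At most $C\tau$ coefficients of $f_2$ are nonzero at each level. By the Cauchy–Schwarz inequality, a thresholded level therefore contributes at most
$$
C\big\{2^{-is}+\tau^{1/p}2^{i(1/2-1/p)}t_i+(2^i/n)^{1/2}2^{-(i-i_*)}\big\}.
$$
Sum over $i$, using $\tau\le2^{i_*}$ if $p<2$, and $2^J\le n/(K\Lambda)$ if $p>2$. $\square$

The function $f-\Pi_Jf$ is bounded by $C$, and it equals $f_1-\Pi_Jf_1$ at distance more than $Th$ from the knots. With $Q=K=1$ we obtain $E\|\check f-f\|_p^p\le C\{(2^{i_*}/n)^{p/2}+\tau\Lambda/n\}$. This completes the proof of Theorem 4.2(b). With Proposition 5.2 it also shows that $U_n\le Cr_n$ for large $n$.

From now on $p>2$ and $\varepsilon>0$ is small. Replace each observation, with probability $\varepsilon$, by a uniform variable on $[-L-1,L+1]$. The new density has the same form, with two more knots, and on that interval it lies between $\delta=\varepsilon/(2L+2)$ and $A$. Inverting the mixture multiplies the loss by $(1-\varepsilon)^{-p}$. We rename the new density $f$, and we need only estimate it on $[-L,L]$.

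**LEMMA 5.4.** *If $Q$, then $b$, and also $K$ are sufficiently large in terms of $\varepsilon$, there is an estimator $\bar f$ such that, for large $n$,*
$$
E\|\bar f-\Pi_Jf\|_p^p\le U_n+C\varepsilon r_n .
$$

**PROOF.** Choose $Q$ and $K$ so that Lemma 5.3 gives $|||\check f-\Pi_Jf-D|||\le\varepsilon r_n^{1/p}$. Passing to a further subsequence, we may assume that $\tau2^{-i_s}$ is bounded away from zero or tends to zero. In the first case $|||D|||^p=O\{(\tau/n)^{p/2}\}=o(r_n)$, and we take $\bar f=\check f$.

In the second case $i_*=i_s$. The wavelets in $D$ that are not interior number $O(2^{i_0}/b)$ per level. They contribute at most $C_Qb^{-1/p}r_n^{1/p}$ to the norm, which is at most $\varepsilon r_n^{1/p}$ for large $b$.

On each segment inside $[-L-1,L+1]$, let $\beta,\hat\beta$ be the vectors of true and empirical interior coefficients. Let $\sigma^2$ be the mean of $f$ over the segment, and $\hat\sigma^2$ its empirical version clipped to $[\delta,A]$. Define $\bar f$ by adding to $\check f$, on this segment, the rescaled function
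$$
\hat\sigma\,(2^{i_0}/n)^{1/2}\,g(n^{1/2}\hat\beta/\hat\sigma),
$$
with $g$ from Lemma 5.2(ii) for $\eta=\varepsilon$. We bound the loss from the sum of this correction and the interior part of $D$, in units of $2^{-i_0}(2^{i_0}/n)^{p/2}$. Its expectation is bounded on every segment.

By (5.2), all but $o(2^{i_0})$ of the segments contain no knot and have mean value of $|f-\sigma^2|$ equal to $o(1)$. Uniformly over these *good* segments, $\hat\sigma/\sigma\to1$ in probability, and $n^{1/2}(\hat\beta-\beta)/\sigma$ converges in law to $Z$ with bounded moments of order $2p$. Since $g$ is continuous with compact support, the expected loss on a good segment is $\sigma^p\varrho(\theta)+o(1)$, uniformly in $\theta=n^{1/2}\beta/\sigma$. Here $\varrho$ is the Gaussian risk function of the rule.

On good segments the coefficients are those of $f_1$. Summing over them,
$$
\sum\sigma^p\le A^{p/2-1}\sum\sigma^2\le W_n,\qquad\sum\sigma^p\|\theta_{i\cdot}\|_p^p\le n^{p/2}\rho_{i_0+i}^p\le(1+\varepsilon)W_n\gamma_i .
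$$
Put mass $\sigma^p/\{(1+\varepsilon)W_n\}$ at each $\theta$, and the remaining mass at the origin. This is a feasible prior, so $\sum\sigma^p\varrho(\theta)\le(1+\varepsilon)^2W_nB^*$. The lemma follows from Minkowski's inequality and $U_n\le Cr_n$. $\square$

**5.7. A deviance threshold for $p>2$.** Cover $[-L,L]$ by consecutive blocks of length $h$, with a uniformly random shift. On a block $I$, rescale the argument to $[0,1]$ and write $|\cdot|_p$ for the resulting norm, so that $\|\cdot\|_I^p=h|\cdot|_p^p$. Divide the block into $\ell$ equal bins. Let $\hat u$ be the histogram estimator of $f$ on these bins, and let $u=E\hat u$.

Let $\mathcal N$ be the compact set of piecewise polynomials on $[0,1]$ that take values in $[\delta,A]$ and have at most one knot, located in $[\varepsilon,1-\varepsilon]$. Put $d(g)=\int_0^1\kappa(\hat u,g)$, and let $\hat g$ minimize $d$ over $\mathcal N$. On $I$ define
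$$
\tilde g=\begin{cases}\hat g,&nh\,d(\hat g)\le(1+\varepsilon)\Lambda,\\\hat u\wedge A,&\text{otherwise,}\end{cases}\qquad\quad
\tilde f=\begin{cases}\tilde g,&\|\tilde g-\bar f\|_I>\zeta,\\\bar f,&\text{otherwise,}\end{cases}
$$
where $\zeta^p=\varepsilon\Lambda/n$ and $\bar f$ is from Lemma 5.4. The triangle inequality gives
$$
\|\tilde f-f\|_I\le\|\tilde g-f\|_I+\zeta,\tag{5.9}
$$
$$
\|\tilde f-f\|_I\le\|\bar f-f\|_I\quad\text{whenever }\|\tilde g-f\|_I\le\zeta/2.\tag{5.10}
$$

We shall take $K$ large, then $\ell$ large, then $\eta>0$ small. Given $\eta$, there is $\eta'\in(0,\eta]$ with the following property. If a function with values in $[\delta,A]$ is within $\eta'$, in $|\cdot|_p$, of a piecewise polynomial whose only possible knot lies in $[\varepsilon,1-\varepsilon]$, then it is within $\eta$ of $\mathcal N$. If it is within $\eta'$ of a polynomial, then it is within $\eta$ of a polynomial in $\mathcal N$. This holds because bounded sets of these piecewise polynomials are relatively compact, and limits inherit the bounds $\delta$ and $A$.

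Call a block *rough* if $f_1$ is more than $\eta'$ from the polynomials in $|\cdot|_p$. By (3.2), rough blocks have total length $O(h^{sp})=o(r_n)$. By (5.9) they contribute $o(r_n)$ to the risk. Call any other block *near* if it is within $Th$ of a knot, and *far* otherwise.

*Far blocks.* Let $N_1,\dots,N_\ell$ be the bin counts and $\mu_l=O(\Lambda)$ their means. Then $nh\,d(u)=\sum_l\kappa(N_l,\mu_l)$. The multinomial formula gives
$$
P(N_l=x_l\text{ for all }l)\le\exp\Big\{-\sum_l\kappa(x_l,\mu_l)\Big\}.
$$
Also $\sum_{x\ge0}\exp\{-\varepsilon\kappa(x,\mu_l)/4\}=O(\Lambda)$, because $\kappa(x,\mu)\ge x$ for $x\ge e^2\mu$. Hence, for large $n$,
$$
P\{nh\,d(u)>(1+\varepsilon/2)\Lambda\}\le O(\Lambda^\ell)\,e^{-(1-\varepsilon/4)(1+\varepsilon/2)\Lambda}\le\tau/n.\tag{5.11}
$$

Work outside this event. Since $\kappa(x,y)\ge x-2y$, we have $\int_0^1\hat u\le C$. Choose a polynomial $g\in\mathcal N$ with $|f-g|_p\le\eta$. Then $|g-u|_\infty\le C/\ell+\ell^{1/p}\eta$. For suitable $\ell$ and $\eta$,
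$$
d(g)-d(u)=\int_0^1\{\hat u\log(u/g)+g-u\}\le C\delta^{-1}|g-u|_\infty\le\varepsilon/(4K).
$$
It follows that $nh\,d(\hat g)\le nh\,d(g)\le(1+\varepsilon)\Lambda$, and so $\tilde g=\hat g$.

Apply (5.1) with exponent 2 to both $g$ and $\hat g$. This gives $|\hat g-g|_2\le CK^{-1/2}$. The function $\hat g-g$ has at most two polynomial pieces, each of length at least $\varepsilon$, so $|\hat g-g|_\infty\le C(\varepsilon K)^{-1/2}$. Because $p>2$, for large $K$ and small $\eta$,
$$
|\tilde g-f|_p\le C(\varepsilon K)^{-1/2}+\eta\le\tfrac12\{\varepsilon/(2K)\}^{1/p}\le\tfrac12\zeta h^{-1/p}.
$$
Thus (5.10) applies. On the event in (5.11), the loss on $I$ is at most $\|\bar f-f\|_I^p+A^ph$. Since $f-\Pi_Jf=f_1-\Pi_Jf_1$ on far blocks, Lemma 5.4 gives
$$
E\sum_{I\text{ far}}\|\tilde f-f\|_I^p\le U_n+C\varepsilon r_n+o(r_n).\tag{5.12}
$$

*Near blocks.* There are at most $C\tau$ of these. Suppose $I$ contains $k_I$ knots, and project $f$ orthogonally on the piecewise polynomials with those knots. The projection is within $C\eta$ of $f$ in $|\cdot|_p$, is bounded by $C$, and has variation at most $C(k_I+1)$. Since $E|\hat u-u|_2^2\le A\ell/(nh)\to0$,
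$$
E|\hat u\wedge A-f|_p^p\le C\{\eta^p+(k_I+1)/\ell\}+o(1).\tag{5.13}
$$
By (5.1) and the definition of $\tilde g$,
$$
\|\tilde g-\hat u\wedge A\|_I^p\le c_pA^{p-1}\min\{h\,d(\hat g),\,(1+\varepsilon)\Lambda/n\}.\tag{5.14}
$$

Call the block *simple* if it has no knot, or has exactly one, at rescaled position in $[\varepsilon,1-\varepsilon]$. On a simple block $f$ is within $\eta$ of $\mathcal N$, so the second inequality in (5.1) gives
$$
E\,d(\hat g)\le C\delta^{-1}(\eta^2+1/\ell)+o(1).
$$
At most $\tau/2$ blocks contain two or more knots. By the random shift, the expected number of blocks that are not simple is at most $(\frac12+2\varepsilon)\tau$.

Recall that $h<2K\Lambda/n$, and take $\ell$ large and $\eta$ small. Then the bounds (5.13), multiplied by $h$, sum to at most $\varepsilon r_n$. The bounds (5.14) sum in expectation to at most $\Delta_n+C\varepsilon r_n$. Finally, the terms $\zeta^p$ sum to at most $C\varepsilon r_n$. By (5.9) and Minkowski's inequality,
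$$
E\sum_{I\text{ near}}\|\tilde f-f\|_I^p\le\Delta_n+C\varepsilon^{1/p}r_n.\tag{5.15}
$$

*Conclusion.* By (5.12) and (5.15), for every sequence $4\le\tau=o(n)$ and all large $n$,
$$
\mathcal R_{n,p}(\tau)\le U_n+\Delta_n+C\varepsilon^{1/p}r_n,\tag{5.16}
$$
where $Q$ and $b$, and hence $U_n$, do not depend on that sequence.

Now let $\tau_n\to\infty$, so that $n^{-1}\log n=o(r_n)$. Apply Proposition 5.2 with $2$ and with $\tau_n$ knots, and (5.16) with $4$ and with $\tau_n$ knots. Since $\mathcal R_{n,p}(2)\le\mathcal R_{n,p}(4)$, we obtain
$$
|\mathcal R_{n,p}(2)-U_n|+|\mathcal R_{n,p}(\tau_n)-U_n-\Delta_n|\le\{C\varepsilon^{1/p}+o(1)\}r_n .
$$
As $\varepsilon$ is arbitrary, $\mathcal R_{n,p}(\tau_n)=\mathcal R_{n,p}(2)+\Delta_n+o(r_n)$. By part (b), $\mathcal R_{n,p}(\tau_n)\asymp r_n$, and Theorem 4.2(a) follows. $\square$

## REFERENCES

ACHARYA, J., DIAKONIKOLAS, I., LI, J. and SCHMIDT, L. (2017). Sample-optimal density estimation in nearly-linear time. In *Proc. 28th ACM–SIAM Symposium on Discrete Algorithms* 1278–1289.

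BARRON, A., BIRGÉ, L. and MASSART, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113** 301–413.

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer, Berlin.

CHICKEN, E. and CAI, T. T. (2005). Block thresholding for density estimation: local and global adaptivity. *J. Multivariate Anal.* **95** 76–106.

DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

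EFROIMOVICH, S. Y. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

EFROMOVICH, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36** 1127–1155.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

GOLDENSHLUGER, A. and LEPSKI, O. (2014). On adaptive minimax density estimation on $R^d$. *Probab. Theory Related Fields* **159** 479–543.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

OUDSHOORN, C. G. M. (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli* **4** 15–33.

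PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

RIVERA, C. and WALTHER, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40** 752–769.

SART, M. (2021). Minimax bounds for Besov classes in density estimation. *Electron. J. Statist.* **15** 3184–3216.

SHEN, Y., HAN, Q. and HAN, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* **68**. arXiv:2004.10922.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
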